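# Ranking SVMs with real-valued scores have no quadratic program of linearithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the size of the optimization problem behind the linear ranking support vector machine (RankSVM). Let $m$ training examples be spread evenly over $r$ utility levels. Every convex quadratic program that accesses the features through the predicted scores, and always returns the RankSVM solution, needs $\Omega(m\log m\,(1+\log r/\log\log m))$ inequality constraints. The bound is tight up to a factor of $\log\log m$, since $O(m\log m\log r)$ constraints suffice. Thus linearithmic size is attainable for bipartite ranking and impossible for real-valued scores, although order statistics trees evaluate the loss in linearithmic time in both cases.

## 1 Introduction

Ranking functions are commonly learned by penalizing pairs of training examples that are placed in the wrong order. The number of pairs is quadratic in the number of examples $m$, so the scalability of such methods depends on handling the pairs implicitly. RankSVM (Herbrich et al., 1999; Joachims, 2002) is the standard example. It is defined by a quadratic program with one slack variable for each pair.

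Joachims (2005, 2006) showed that, given the predicted scores, the RankSVM loss and a subgradient can be evaluated in $O(m\log m+rm)$ time when there are $r$ utility levels. Airola et al. (2011) used order statistics trees to obtain $O(m\log m)$ for every $r$, and Lee and Lin (2014) carried the technique over to Newton methods. Real-valued scores thereby became as cheap to handle as two levels, a case for which comparison lower bounds of the same order are known for related losses (Mohapatra et al., 2018).

These methods access the loss one cutting plane or gradient at a time. A stronger result would be to write down the entire problem in linearithmic size, so that any quadratic programming solver could solve it exactly. Fung et al. (2005) and Shalev-Shwartz and Singer (2006) obtained small programs for ranking, but for other objectives. There is reason to hope for one here too. Goemans (2015) proved that the permutahedron, the polytope associated with sorting, can be described with $\Theta(m\log m)$ inequalities. One may ask whether the order statistics tree has a similar counterpart.

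The bounds known for such polytopes do not decide this. Goemans's lower bound is the logarithm of the number of faces, which for the RankSVM loss is $O(m\log m)$ for every $r$. For the closely related graphic zonotopes, Brugger (2019) showed that the hyperplane separation bound of the canonical slack matrix is only a constant.

In this work we show that the answer is negative. With $r$ balanced levels, an exact program needs
$$\Omega\Big(m\log m\,\Big(1+\frac{\log r}{\log\log m}\Big)\Big)$$
inequalities. For distinct scores this is $\Omega(m\log^2m/\log\log m)$. To our knowledge it is the first bound for RankSVM that exceeds face counting. An application of Goemans's construction shows that it is tight up to the factor $\log\log m$. The result concerns the size of exact programs, and is not a lower bound on running time.

Section 2 defines the programs that we consider, and Section 3 reduces the question to a covering problem. Section 4 contains our main contribution, the lower bound for that problem. Section 5 gives the upper bounds, and Section 6 concludes.

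## 2 Learning setting

The training set consists of a data matrix $X\in\mathbb R^{n\times m}$, with one column per example, and a vector $y\in\mathbb R^m$ of utility scores. A *level* is a maximal set of examples with the same score. We call $y$ *balanced* if it has $r\ge2$ levels, each with at least $\lfloor m/r\rfloor$ examples. Distinct scores are the balanced case $r=m$. Logarithms are to base two.

Let $N$ be the number of pairs with $y_i<y_j$. The loss of a vector $p$ of predicted scores is
$$F(p)=\frac1N\sum_{y_i<y_j}\max(0,\,1+p_i-p_j).$$
For a fixed $\lambda>0$, the RankSVM solution is the unique minimizer of $F(X^{\mathrm T}w)+\lambda\|w\|^2$.

**Definition 1 (Training program).** A training program for $y$ consists of a polyhedron $P\subseteq\mathbb R^m\times\mathbb R^{m'}$ and a convex polynomial $Q$ of degree at most two with the following property. For every data matrix $X$, the problem
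$$\min_{w,\xi}\ Q(X^{\mathrm T}w,\xi)+\lambda\|w\|^2\quad\text{subject to}\quad (X^{\mathrm T}w,\xi)\in P \tag{1}$$
has an optimal solution in which $w$ is the RankSVM solution. The *size* of the program is the number of inequalities describing $P$.

Equations and auxiliary variables are not counted, and $P$ and $Q$ may depend on $y$ and $\lambda$ in any way. The original formulation is a training program of size $2N$, and the one-slack formulation of Joachims (2006) is one of exponential size. More generally, any representation $F(p)=\min\{Q(p,\xi):(p,\xi)\in P\}$ is a training program. Our lower bound uses the property in Definition 1 only for data with a single feature.

## 3 From quadratic programs to rectangle covers

We first show that a training program must reproduce the loss on a large region. Define its value function
$$V(p)=\inf\{Q(p,\xi):(p,\xi)\in P\}.$$
This function is convex. Since (1) is always solvable, $V(0)$ is finite and $V$ never equals $-\infty$. We use two standard facts about such a value function. The infimum is attained whenever it is finite (Frank and Wolfe, 1956), and $V$ is piecewise linear-quadratic, hence lower semicontinuous (Rockafellar and Wets, 1998, Chapter 11).

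**Lemma 1.** *If $\tau\mapsto F(\tau p)$ has a negative left derivative at $\tau=1$, then $V(p)=F(p)+V(0)-F(0)$.*

*Proof.* Let $0<\tau_0\le1$. By convexity, the left derivative $\delta$ of $F(\tau p)$ at $\tau_0$ is negative. Put $c=-\delta/(2\tau_0)$ and $X=\sqrt{\lambda/c}\;p^{\mathrm T}$. In the variable $\tau=\sqrt{\lambda/c}\;w$, the RankSVM objective is $F(\tau p)+c\tau^2$, and $\tau_0$ minimizes it. Hence $\tau_0$ also minimizes $V(\tau p)+c\tau^2$. So $V(\tau_0p)$ is finite, and $\delta$ is a subgradient of $\tau\mapsto V(\tau p)$ at $\tau_0$.

The functions $F(\tau p)$ and $V(\tau p)$ are therefore convex and continuous on $[0,1]$, and their derivatives agree almost everywhere. Their difference is constant. ∎

Let $A$ and $B$ be disjoint sets of examples. An *edge* is a pair $(i,j)\in A\times B$ with $y_i<y_j$. Two sets $S,T\subseteq A\cup B$ *cross* if some edge has one endpoint in $S\setminus T$ and the other in $T\setminus S$. A family of sets is *noncrossing* if no two of its members cross.

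**Definition 2 (Cover).** A cover of size $L$ for $(A,B)$ is a list $\mathcal S_1,\dots,\mathcal S_L$ of families of subsets of $A\cup B$ with the following property. Whenever $\mathcal D$ is noncrossing and $S$ crosses a member of $\mathcal D$, some $\mathcal S_k$ contains $S$ and is disjoint from $\mathcal D$.

The next lemma adapts the rectangle covering bound (Yannakakis, 1991; Fiorini et al., 2013) to training programs. We call the lowest $\lfloor r/2\rfloor$ levels the *lower part* of the training set, and the remaining levels the *upper part*. For balanced $y$, each part has at least $m/6$ examples.

**Lemma 2.** *Let $y$ be balanced and $|A|+|B|\le m/100$. A training program of size $L$ yields a cover for $(A,B)$ of size at most $L+m$.*

*Proof.* For $\eta\in[0,1]^{A\cup B}$ define $p(\eta)$ by $p_i=\eta_i/4$ on $A$ and $p_j=1+\eta_j/4$ on $B$. The other examples get the prediction $1/4$ in the lower part and $3/4$ in the upper part. The argument of a hinge can be negative only on an edge, so
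$$F(p(\eta))=\text{an affine function of }\eta\;+\;\frac1{4N}\sum_{\text{edges }(i,j)}\max(0,\eta_i-\eta_j). \tag{2}$$

Consider the left derivative of $NF(\tau p(\eta))$ at $\tau=1$. A pair outside $A\cup B$ contributes $-1/2$ if it joins the two parts, and $0$ otherwise. Any other pair contributes at most $5/4$. The total is at most
$$-\tfrac12\big(\tfrac16-\tfrac1{100}\big)\big(\tfrac12-\tfrac1{100}\big)m^2+\tfrac54\cdot\tfrac{m^2}{100}<0.$$
By Lemma 1, $V(p(\eta))$ also has the form (2).

Let $\Pi$ be the polyhedron of points $\omega=(\eta,\xi)$ with $\eta$ in the cube and $(p(\eta),\xi)\in P$. It is described by at most $L+m$ inequalities. Write $Q$ as an affine function of $\omega$ plus $\|C\omega\|^2$, and choose for each $\eta$ a point $\omega(\eta)\in\Pi$ attaining $V(p(\eta))$.

Suppose that (2) is affine on a segment $[\eta,\eta']$. Then $C\omega(\eta)=C\omega(\eta')$, since otherwise $Q$ would be smaller than $V$ at the midpoint of the two optimal points. Every segment in the cube splits into finitely many such segments. Hence $C\omega(\eta)$ is constant, and $Q$ is affine on the affine hull of the points $\omega(\eta)$.

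We identify sets with their indicator vectors. Let $\mathcal S_k$ consist of the sets $S$ for which the $k$th inequality of $\Pi$ is strict at $\omega(S)$. Take $\mathcal D$ and $S$ as in Definition 2. In the expression (2) for $V(p(\eta))$, replace $\max(0,\eta_i-\eta_j)$ by $\eta_i-\eta_j$ if some member of $\mathcal D$ contains $i$ but not $j$, and by $0$ otherwise. This gives an affine function $\psi(\eta)\le V(p(\eta))$. Equality holds on $\mathcal D$, because $\mathcal D$ is noncrossing. The inequality is strict at $S$, because of the edge on which $S$ crosses a member of $\mathcal D$.

Let $\bar\omega$ be the average of the points $\omega(T)$, $T\in\mathcal D$. If no $\mathcal S_k$ is as required, then every inequality that is tight at $\bar\omega$ is tight at $\omega(S)$. So $\bar\omega+\epsilon(\bar\omega-\omega(S))\in\Pi$ for small $\epsilon>0$. On this line $Q-\psi$ is affine, zero at $\bar\omega$, and positive at $\omega(S)$. It is therefore negative at the new point, which contradicts $Q\ge V\ge\psi$ on $\Pi$. ∎

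## 4 Lower bound on the number of constraints

Section 4.1 recalls two counting arguments. Section 4.2 arranges the examples along a tree, and Section 4.3 defines a distribution on their subsets. In Section 4.4 we show that each height of the tree forces $\Omega(m\log m)$ additional families into every cover.

### 4.1 Preliminaries

The first lemma is the counting argument of Goemans (2015), restated for covers. We need it only for small $r$.

**Lemma 3.** *If $|A|=|B|=M$ and every pair in $A\times B$ is an edge, then every cover has size at least $2\log(M!)$.*

*Proof.* There are $(M!)^2$ orderings of $A\cup B$ that start in $A$ and alternate between $A$ and $B$. The prefixes of an ordering form a noncrossing family. Two different orderings disagree on the order of some edge, so a prefix of one crosses a prefix of the other. The set of indices $k$ for which $\mathcal S_k$ contains a prefix therefore determines the ordering. ∎

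**Lemma 4 (Hansel, 1964).** *Suppose that each element $x$ of a finite set assigns binary values to $\pi(x)$ of the indices $1,\dots,L$, and that any two elements assign opposite values to some index. Then $\sum_x2^{-\pi(x)}\le1$.*

*Proof.* The assignments define disjoint subcubes of $\{0,1\}^L$. ∎

### 4.2 A tree of training examples

Let $q\ge16$ and $H,D,Z\ge1$ be integers. Put $g=q^9$, $G=g^H$ and $\Delta_h=q^4Zg^{h-1}$, and assume that
$$G\le2^q,\qquad q^4\le D\le2^q,\qquad Z\ge GD^2. \tag{3}$$
In particular, $H\le q$. Consider the complete $g$-ary tree of height $H$. Its leaves have height $0$ and are numbered $1,\dots,G$ from left to right.

**Definition 3 (Tree configuration).** A tree configuration assigns a list $A_\ell$ of $3Z$ examples to each leaf $\ell$, and a list $B_v$ of $q^4\Delta_h$ examples to each node $v$ of height $h\ge1$. Whenever one node precedes another in postorder, all utility scores in its list are smaller than those in the list of the other. We put $A=\bigcup_\ell A_\ell$ and $B=\bigcup_vB_v$.

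We have $|A|=3GZ$ and $|B|=HGZ/q\le GZ$.

A *state* is a pair $(a,t)$ of integer vectors with $0\le a_\ell\le|A_\ell|$ and $0\le t_v\le|B_v|$. We identify it with the set containing the first $a_\ell$ examples of each $A_\ell$ and the first $t_v$ examples of each $B_v$. States $(a,t)$ and $(a',t')$ cross exactly when
$$(a_\ell-a'_\ell)(t_u-t'_u)<0\quad\text{for some leaf $\ell$ that precedes an internal node $u$ in postorder.} \tag{4}$$

We write $e_\ell$ and $e_v$ for unit vectors, and $\mathbf 1_W$ for the indicator vector of $W$. Vectors are compared coordinatewise. For an upward closed set $U\subseteq\mathbb Z^G$, let
$$\partial_\ell U=\{a\in U:\ a-e_\ell\notin U\}.$$

For an internal node $v$, we write $t'\succ_vt$ if the following hold:

- $t'_v>t_v$;
- $t'_u\ge t_u$ for the nodes $u$ of the same height to the left of $v$;
- $t'_u=t_u$ for all other nodes $u$.

We say that $t$ is *final at $v$* in a set $\mathcal T$ if $t\in\mathcal T$ and no $t'\in\mathcal T$ satisfies $t'\succ_vt$.

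### 4.3 Random states

We choose $a$ so that it rarely lies on the boundary of an upward closed set, and $t$ so that it is rarely final. All random choices are independent.

Let $a=\theta\mathbf 1+z$, where $\theta$ is uniform on $\{1,\dots,Z\}$ and $z$ is uniform on $\{0,\dots,Z-1\}^G$.

**Lemma 5.** *There are probability measures $\nu_1,\dots,\nu_G$ on $\mathbb Z^G$ such that*

*(i) $\Pr[a+d\in C]\le3\nu_\ell(C)$ for all $\ell$, all $C\subseteq\mathbb Z^G$ and all $d\in\{0,\dots,D^2-1\}^G$;*

*(ii) $\sum_\ell\nu_\ell(\partial_\ell U)\le1/Z$ for every upward closed $U$.*

*Proof.* Let $z^+$ be uniform on $\{-1,\dots,Z+D^2-2\}^G$, and let $\nu_\ell$ be the law of
$$c(\theta,\ell)=\theta\mathbf 1+z^++e_1+\dots+e_\ell.$$
The vector $z+d-(e_1+\dots+e_\ell)$ is uniform on a subset of the range of $z^+$. The ratio of the sizes of the two ranges is $(1+D^2/Z)^G\le3$, by (3). This proves (i).

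For fixed $z^+$, list the vectors $c(\theta,\ell)$ in lexicographic order of $(\theta,\ell)$. They form an increasing chain, in which the predecessor of $c(\theta,\ell)$ is $c(\theta,\ell)-e_\ell$. So $c(\theta,\ell)\in\partial_\ell U$ for at most one pair $(\theta,\ell)$. This proves (ii). ∎

The vector $t$ is built from dyadic intervals, as in a binary indexed tree (Fenwick, 1994). Each height $h\ge1$ is treated separately. Number the nodes of height $h$ from left to right, starting from $1$. For each interval
$$I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,2^q\},\qquad 0\le j<q,$$
draw $\zeta_I$ uniformly from $\{0,\dots,q^3\Delta_h-1\}$. Put $t_v=\sum_{I\ni v}\zeta_I$. The sum has $q$ terms, so $t_v<|B_v|$.

The binary expansion of $v-1$ partitions $\{1,\dots,v-1\}$ into at most $q$ of these intervals. We call $v$ *overfull* if $\zeta_I\ge(q^3-1)\Delta_h$ for one of the intervals in this partition, or for $I=\{v\}$. This happens with probability at most $(q+1)/q^3$.

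**Lemma 6.** *For every fixed set $\mathcal T$ and height $h$, the expected number of nodes $v$ of height $h$ such that $v$ is not overfull and $t$ is final at $v$ in $\mathcal T$ is at most $1/\Delta_h$.*

*Proof.* Condition on the coordinates of $t$ at other heights, replace $\mathcal T$ by the corresponding section, and write $\Delta=\Delta_h$. For $v\ge0$, let $\mathcal T_v$ be the set of vectors $\hat t$ for which some $t'\in\mathcal T$ satisfies
$$t'_u\ge\hat t_u-\Delta\ \text{ for }u\le v,\qquad t'_u=\hat t_u\ \text{ for }u>v.$$
Then $\mathcal T_0\subseteq\mathcal T_1\subseteq\cdots$.

Consider a triple $(\zeta,v,j)$ in which $v$ is not overfull, $t=t(\zeta)$ is final at $v$, and $1\le j\le\Delta$. Add $\Delta$ to the variables of the intervals that partition $\{1,\dots,v-1\}$, and add $j$ to $\zeta_{\{v\}}$. The result $\hat\zeta$ is again a possible outcome, and it gives the vector
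$$\hat t=t+\Delta\mathbf 1_{\{1,\dots,v-1\}}+je_v.$$
The choice $t'=t$ shows that $\hat t\in\mathcal T_v$. On the other hand $\hat t\notin\mathcal T_{v-1}$, since a witness $t'$ would satisfy $t'\succ_vt$.

Hence $\hat\zeta$ determines $v$, and with it every variable of $\zeta$ except $\zeta_{\{v\}}$. Two vectors that differ only in coordinate $v$ cannot both be final at $v$, so $\zeta_{\{v\}}$ and $j$ are determined too. The number of triples is thus at most the number of outcomes. Since the outcomes are equally likely, the claim follows. ∎

### 4.4 The size of a cover

Fix a cover $\mathcal S_1,\dots,\mathcal S_L$ for a tree configuration, and put $\kappa=L/(GZ)$. Define the upward closed sets
$$U_{k,t}=\{c\in\mathbb Z^G:\ c\ge c'\text{ for some state }(c',t)\in\mathcal S_k\}.$$

Draw $a$ and $t$ as above, together with a uniform leaf $\ell$ and a uniform point $x\in\{0,\dots,D-1\}^H$. Let $\ell=v_0,v_1,\dots,v_H$ be the path to the root. Let $W_h$ be the set of leaves below those children of $v_h$ that lie to the right of $v_{h-1}$. Then $R_h=W_{h+1}\cup\dots\cup W_H$ is the set of leaves that follow $v_h$ in postorder. Put
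$$a^x=a+\sum_{h=1}^Hx_h\mathbf 1_{W_h}.$$
All coordinates of $a^x$ lie between $1$ and $3Z$, so $(a^x,t)$ is a state.

We will show that the cover must distinguish a large fraction of these $D^H$ states from each other, using only families for which they lie on the boundary $\partial_\ell U_{k,t}$. Some points have to be excluded first. We call $x$ *bad* if one of the following holds for some $h\in\{1,\dots,H\}$, and *good* otherwise.

- **(B1)** The node $v_h$ is overfull.
- **(B2)** For some $k$, the set $U_{k,t}$ contains $a^x$, but contains neither $a^x-D\mathbf 1_{R_h}$ nor any of the vectors $a^x-e_\ell+j\mathbf 1_{R_h}$, $j\ge0$.
- **(B3)** For some $k$, the vector $t$ is final at $v_h$ in $\{t':(a^x,t')\in\mathcal S_k\}$, and $v_{h-1}$ is the rightmost child of $v_h$ whose subtree has a leaf $\ell'$ with $a^x\in\partial_{\ell'}U_{k,t}$.

**Lemma 7.** *If $\kappa\le q^2$, then $x$ is good with probability at least $1/2$.*

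*Proof.* The probability of (B1) is at most $H(q+1)/q^3\le2/q$.

For (B2), fix $k,h,t,\ell,x$, and let $C$ be the set of vectors that satisfy the condition in place of $a^x$. The translates $C+jD\mathbf 1_{R_h}$, $0\le j<D$, lie in $\partial_\ell U_{k,t}$. They are disjoint. Indeed, an overlap would give $c,c'\in C$ with $c'\le c-D\mathbf 1_{R_h}$, whereas $c'\in U_{k,t}$ and $c-D\mathbf 1_{R_h}\notin U_{k,t}$. The vectors $a^x+jD\mathbf 1_{R_h}-a$ have entries between $0$ and $D^2-1$, so Lemma 5(i), applied to each translate, gives
$$D\Pr[a^x\in C]\le3\nu_\ell(\partial_\ell U_{k,t}).$$
We average over $\ell$, apply Lemma 5(ii), and sum over $k$ and $h$. The probability of (B2) is at most $3\kappa H/D\le3/q$.

For (B3), fix $k$ and $h$, and consider the event that the condition holds while $v_h$ is not overfull. By Lemma 5(i), at the cost of a factor $3$ we may replace $a^x$ by a vector $b$ drawn from $\nu_1$, independently of everything else. Given $b$, the set $\{t':(b,t')\in\mathcal S_k\}$ is fixed, so Lemma 6 applies. For each node counted there, the second part of (B3) singles out at most one child, and hence at most $g^{h-1}$ choices of $\ell$. The event therefore has probability at most
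$$\frac{3g^{h-1}}{G\Delta_h}=\frac3{q^4GZ}.$$
The sum over $k$ and $h$ is $3\kappa H/q^4\le3/q$.

Altogether, $x$ is bad with probability at most $8/q\le1/2$. ∎

The next lemma is where the many utility levels are used. There are no edges between $B_{v_h}$ and the lists at the leaves in $R_h$, so a noncrossing family can leave those coordinates unrestricted.

**Lemma 8.** *Fix all random choices except $x$. For any two distinct good points $x$ and $x'$ there is an index $k$ such that $a^x,a^{x'}\in\partial_\ell U_{k,t}$, and $\mathcal S_k$ contains exactly one of $(a^x,t)$ and $(a^{x'},t)$.*

*Proof.* Let $h$ be the first index at which the points differ, say with $x_h<x'_h$. Write $v=v_h$ and $b=a^{x'}$. The coordinates of $b-a^x$ are at least $1$ on $W_h$, greater than $-D$ on $R_h$, and zero elsewhere, in particular at $\ell$.

Let $\mathcal D$ consist of the following states:

1. all $(c,t)$ with $c\le b-e_\ell$ outside $R_h$;
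2. the state $(b-e_\ell,\,t+e_v)$;
3. all $(b,t')$ with $t'\succ_vt$.

We check by (4) that $\mathcal D$ is noncrossing. States of the same type agree in one of their two vectors, so they do not cross. The second vectors in $\mathcal D$ vary only at $v$ and at nodes of the same height to its left, and no leaf of $R_h$ precedes these nodes. The coordinates in $R_h$ can therefore be ignored. Once they are ignored, every state of type 1 is below the state of type 2, which is below every state of type 3. So states of different types do not cross either.

The state $(a^x,t)$ crosses the state of type 2, at the leaf $\ell$ and the node $v$. Hence some $\mathcal S_k$ contains $(a^x,t)$ and is disjoint from $\mathcal D$. Put $U=U_{k,t}$. Then $a^x\in U$. Because of the states of type 1, $U$ contains no vector that is at most $b-e_\ell$ outside $R_h$. In particular,
$$b-e_\ell\notin U\qquad\text{and}\qquad a^x-e_\ell+j\mathbf 1_{R_h}\notin U\quad\text{for all }j\ge0.$$

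Since $x$ does not satisfy (B2), we get $a^x-D\mathbf 1_{R_h}\in U$. This vector is below $b$, and also below $b-e_{\ell'}$ for every $\ell'\in W_h$. So all these vectors belong to $U$. It follows that $a^x,b\in\partial_\ell U$, and that $b\notin\partial_{\ell'}U$ for $\ell'\in W_h$. Thus the second part of (B3) holds for $x'$.

If $(b,t)$ belonged to $\mathcal S_k$, the first part of (B3) would hold for $x'$ as well, because $\mathcal S_k$ contains no state of type 3. As $x'$ is good, $(b,t)\notin\mathcal S_k$. ∎

**Theorem 1.** *Every cover for a tree configuration has size at least $GZH\log(D)/24$.*

*Proof.* Since $H\log D\le q^2$, we may assume that $\kappa\le q^2$. Let $\pi(x)$ be the number of indices $k$ with $a^x\in\partial_\ell U_{k,t}$. By Lemma 5, each $k$ is counted with probability at most $3/(GZ)$. Hence $\mathbb E\,\pi(x)\le3\kappa$.

Now fix all random choices except $x$. Let each good $x$ assign to each of its $\pi(x)$ indices $k$ the truth value of $(a^x,t)\in\mathcal S_k$. Lemmas 8 and 4 give
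$$\sum_{x\text{ good}}2^{-\pi(x)}\le1.$$
So at most $D^{H/2}\le D^H/4$ good points have $\pi(x)\le\frac12H\log D$. Together with Lemma 7, this shows that $\pi(x)>\frac12H\log D$ with overall probability at least $1/4$. Therefore $3\kappa\ge\frac18H\log D$. ∎

It remains to find a tree configuration inside the training set.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$ and every balanced $y\in\mathbb R^m$ with $r$ levels, every training program for $y$ has size at least*
$$c\,m\log m\,\Big(1+\frac{\log r}{\log\log m}\Big).$$

*Proof.* First choose $\lfloor m/200\rfloor$ examples from the lower part as $A$, and equally many from the upper part as $B$. Lemmas 2 and 3 give the bound $\Omega(m\log m)$.

Next put $q=\lceil\log m\rceil$ and $H=\lfloor\log r/(36\log q)\rfloor$. If $H=0$, the first bound suffices. Otherwise $G=q^{9H}\le r^{1/4}\le m^{1/4}$. Put $D=\lfloor m^{1/5}\rfloor$ and $Z=\lfloor m/(400G)\rfloor$. Then (3) holds for large $m$.

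Since $r\ge G^4\ge4G$, we can form $4G$ disjoint groups of $\lfloor r/(4G)\rfloor$ consecutive levels. Each group has at least $\frac r{8G}\cdot\frac m{2r}\ge Z$ examples. Take a batch of $Z$ examples from each group, and hand out the batches in increasing order of utility to the nodes in postorder. All list lengths in Definition 3 are multiples of $Z$, and they sum to at most $4GZ\le m/100$. We thus obtain a tree configuration to which Lemma 2 applies. By Theorem 1, the program has size at least
$$GZH\log(D)/24-m=\Omega(Hm\log m).$$
Finally, $H\ge\log r/(72\log q)$ whenever $H\ge1$. ∎

The theorem applies to two other representations as well. The dual RankSVM problem depends on its $N$ variables only through the polytope
$$\Big\{\frac1N\sum_{y_i<y_j}\alpha_{ij}\,(e_i-e_j,\,1):\ 0\le\alpha_{ij}\le1\Big\},$$
whose support function at $(p,1)$ is $F(p)$. By linear programming duality, an extended formulation of this polytope with $L$ inequalities gives a training program of size $L$. Its extension complexity therefore obeys the same lower bound.

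Similarly, suppose that a fixed circuit computes $F$ from affine functions of $p$ by nonnegative linear combinations and binary maxima. Each maximum can be replaced by two inequalities (see Hertrich and Loho, 2024). The bound therefore also holds for the number of maxima, up to a factor of two.

## 5 Upper bounds

In Section 5.1 we show that Theorem 2 cannot be improved by more than a factor of $\log\log m$. In Section 5.2 we show that, as a bound on covers, it is tight. Both arguments use sorting networks with $O(M\log M)$ comparators for $M$ inputs (Ajtai et al., 1983).

### 5.1 Training programs

**Theorem 3.** *Every $y$ with $r\ge2$ levels has a training program of size $O(m\log m\log r)$ in which $Q$ is affine.*

*Proof.* Following Goemans (2015), replace each comparator $(\alpha,\beta)\mapsto(\alpha',\beta')$ of a sorting network by the constraints
$$\alpha'+\beta'=\alpha+\beta,\qquad\alpha'\ge\alpha,\qquad\alpha'\ge\beta.$$
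Require also that the output is nonincreasing. Write $a\lhd a'$ if this system is feasible with input $a$ and output $a'$. The sorted version of $a$ is a feasible output. Conversely, $(\alpha,\beta)$ is always a convex combination of $(\alpha',\beta')$ and $(\beta',\alpha')$. So $a\lhd a'$ implies that $a$ is a convex combination of permutations of $a'$.

The function $\Gamma(a)=\sum_{i<j}|a_i-a_j|$ is convex and symmetric, and it is linear on nonincreasing vectors. Writing $(a,b)$ for concatenation, put
$$\Phi(a,b)=\sum_{i,j}|a_i-b_j|=\Gamma(a,b)-\Gamma(a)-\Gamma(b).$$
This function is convex and symmetric in each argument. If $a\lhd a'$, $b\lhd b'$ and $(a',b')\lhd c$, then
$$\Gamma(c)-\Gamma(a')-\Gamma(b')\ \ge\ \Phi(a',b')\ \ge\ \Phi(a,b),$$
with equality when all three outputs are the sorted inputs. The left side is linear on the feasible set. So $\Phi$ on $M$ variables is the value of a linear program with $O(M\log M)$ inequalities.

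The pairs joining the lower part $I$ to the upper part $J$ contribute $\frac12\Phi(p_I+\mathbf 1,p_J)$, plus an affine function, to $NF(p)$. The pairs inside each part are handled recursively. There are $\lceil\log r\rceil$ rounds of recursion, each using $O(m\log m)$ inequalities. ∎

### 5.2 Covers

**Theorem 4.** *For every $y$ with $r\ge2$ levels, and all disjoint $A$ and $B$, there is a cover of size $O(m\log m\,(1+\log r/\log\log m))$.*

*Proof.* Arrange the levels, in order, as the leaves of a tree with at most $\lceil\log m\rceil$ children per node and height $O(1+\log r/\log\log m)$. Let $A^u$ and $B^u$ be the parts of $A$ and $B$ below a node $u$. We use two kinds of families.

First, for each set $Y$ of the form $A^u$ or $B^u$, feed the indicator vector of $S\cap Y$ to a sorting network. Each comparator defines two families: the sets $S$ for which it receives $(1,0)$, and those for which it receives $(0,1)$.

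Second, let $u$ be a left sibling of $v$, and put
$$\sigma(S)=|S\cap A^u|+|S\cap B^v|,\qquad\delta(S)=|S\cap A^u|-|S\cap B^v|.$$
For each power of two $\rho$ with $1\le\rho\le|A^u|+|B^v|$, group the sets into families by $\lfloor\sigma/\rho\rfloor$ and by $\lfloor\delta/\rho\rfloor$ modulo $6$. This gives $O(|A^u|+|B^v|)$ families for the pair. Each kind contributes $O(m\log m)$ families per layer of the tree.

Let $S$ cross a member of a noncrossing family $\mathcal D$. The edge involved lies in $A^u\times B^v$ for some $u$ that is a left sibling of $v$. Intersect all sets with $A^u\cup B^v$. Order these examples by decreasing number of members of $\mathcal D$ containing them, and cut the order into maximal runs from the same side. Call a set *closed* if it consists of some initial runs and a subset of the next run.

As $\mathcal D$ is noncrossing, a member that contains an example contains all earlier examples of the opposite side. So all members of $\mathcal D$ are closed. Closed sets do not cross, so $S$ is not closed. On closed sets we have $\delta=\varphi(\sigma)$ for a 1-Lipschitz function $\varphi$.

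Suppose that $\delta(S)\ne\varphi(\sigma(S))$. The difference is even, so one of our scales satisfies $2\rho\le|\delta(S)-\varphi(\sigma(S))|<4\rho$. A closed set $T$ with $\lfloor\sigma(T)/\rho\rfloor=\lfloor\sigma(S)/\rho\rfloor$ has $\rho<|\delta(T)-\delta(S)|<5\rho$. Hence the family of the second kind that contains $S$ at this scale contains no closed set.

Otherwise $S$ has the same counts on both sides as some prefix of the order. This prefix lies between two unions of initial runs $T^-\subset T^+$ that differ by one run. Since $S$ is not closed, $T^-\subseteq S\subseteq T^+$ fails on one side $Y\in\{A^u,B^v\}$. Since $|T^-\cap Y|\le|S\cap Y|\le|T^+\cap Y|$, the set $S\cap Y$ is incomparable with $T\cap Y$ for some $T\in\{T^-,T^+\}$.

Sorting the indicator vectors of two incomparable sets increases their inner product. So some comparator receives $(1,0)$ from one of them and $(0,1)$ from the other. The network is monotone, so the family of this comparator that contains $S$ contains no set comparable with $T$. Every closed set is comparable with $T$, so this family is disjoint from $\mathcal D$. ∎

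## 6 Conclusion

We have determined the size of the smallest training program for RankSVM on balanced levels up to a factor of $\log\log m$. The size is $\Theta(m\log m)$ for a bounded number of levels. For distinct scores it lies between $\Omega(m\log^2m/\log\log m)$ and $O(m\log^2m)$. The independence of $r$ that Airola et al. (2011) achieved for evaluating the loss therefore cannot be extended to the optimization problem itself.

The bounds are asymptotic, with large constants, and they do not apply to programs that only approximate the RankSVM solution. The remaining factor of $\log\log m$ is open. By Theorem 4, closing it requires either smaller programs or a lower bound that goes beyond the covers of Definition 2.
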